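# Selecting Belief-State Approximations without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

To reset a simulator with latent states to an observed history, one must sample from the belief state, usually by choosing among $m$ approximate samplers. Existing guarantees for this choice hold under the policy that collected the validation data. Transferring them to another policy costs a product of importance weights, which can be exponential in the horizon.

We remove this cost. Our algorithm follows a single history, generated by an arbitrary unknown policy, and makes $n$ one-step simulator calls per time step. If one candidate is correct, the selected candidate has expected squared Hellinger error $O(\log m/n)$ at any stopping time. The bound does not involve the horizon, coverage, mixing, or the sizes of the spaces. It extends to an oracle inequality under misspecification, and both terms of that inequality are optimal. The algorithm has a polynomial-time implementation that uses samples from the candidates and least-squares regression over latent states. In contrast, with the binary classifiers used in prior work, every algorithm needs exponentially many calls, even when the classifiers are Bayes-optimal. As consequences, we obtain coverage-free roll-out guarantees and show that one run of policy optimization can replace $m$ separate runs.

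## 1 Introduction

Many uses of simulators in reinforcement learning begin by putting the simulator into a given situation. When the simulator has latent variables, the situation is an observable history, and the latent state should be drawn from its posterior given that history, called the *belief state* (Silver and Veness, 2010). Exact posterior sampling is rarely available, so practitioners build several approximations and must decide which one to trust.

Jiang (2025) formulated this selection problem and solved it for a known behavior policy $\pi_b$. Running $\pi_b$ in the simulator produces histories labeled with their true latent states, and $O(\log m/\epsilon^2)$ such trajectories identify a candidate that is $\epsilon$-accurate on histories from $\pi_b$. However, the histories we reset to often come from elsewhere. A real-system trace may have been logged by a human operator whose policy we cannot run, and a planner visits histories that depend on the very approximation being selected. Changing the policy multiplies the known error bound by a product of importance weights, and Jiang (2025, Section 6) leaves open how to avoid this. We ask:

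> *Can we select a good belief state for the history in front of us, knowing nothing about the policy that produced it?*

There are reasons to expect a negative answer. The history carries no latent labels, and the simulator may never reproduce it. Past the first step, the only latent states we can simulate from are those proposed by the untrusted candidates. Each step therefore builds on the previous step's estimate, and errors should accumulate.

We show that the answer is yes, and that the statistical errors do not accumulate at all.

- **Horizon-free selection (Section 3).** With $n$ simulator calls per step, we attain squared Hellinger error $O(\log m/n)$ under every policy. This is the rate obtainable from $n$ independent draws of the true belief state at the current history. We prove matching lower bounds.
- **Sampling-only access (Section 4).** The same guarantee holds when the candidates can only be sampled, given discriminators that estimate class probabilities. Discriminators that output only a class label can require $2^{H-1}$ calls at horizon $H$.
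- **Roll-outs and planning (Section 5).** The selected belief state gives accurate $Q$-values under any roll-in policy. It also defines one model that is accurate for all policies simultaneously.

The algorithm compares the state reached by simulating forward with the state obtained by resetting again. It thus turns the inconsistency between Single-Reset and Repeated-Reset roll-outs into a selection method, a possibility raised by Jiang (2025, Section 5.2).

## 2 Preliminaries

### 2.1 POMDPs and Belief States

The simulator is an $H$-step POMDP $\Gamma$ with finite layered state and observation spaces $\mathcal S,\mathcal O$ and a finite action space $\mathcal A$. A *simulator call* takes $(s,a)$ and returns the next observation and latent state, $(o,s')\sim K(\cdot|s,a)$. We have no other access to $K$. Rewards are functions of the observations, and returns lie in $[0,V_{\max}]$.

A history is $\tau_t=(o_{0:t},a_{0:t-1})$, and $\tau ao$ is the extension of $\tau$ by one step. Policies see only the history, and $\Gamma^\pi$ is the law of the history under $\pi$. To treat the initial step like the others, we add a layer $t=-1$ with one state, one action and the empty history, from which $K$ generates $(o_0,s_0)$.

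Let $b^\star(\cdot|\tau)$ be the belief state and $M(o|\tau,a)$ the law of the next observation. At reachable histories, Bayes' rule reads

$$\sum_s b^\star(s|\tau)\,K(o,s'|s,a)=M(o|\tau,a)\,b^\star(s'|\tau ao).\tag{1}$$

**Additional Notation.** We write $D_{\rm TV}$ for total variation, ${\rm KL}$ for relative entropy, and $D_{\rm H}^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. Recall that $D_{\rm H}$ is a metric and that $D_{\rm TV}^2\le D_{\rm H}^2\le 2D_{\rm TV}$.

### 2.2 Selection along a History

We are given candidates $b_1,\dots,b_m$, with $m\ge2$, each mapping histories to distributions over latent states. The error of candidate $i$ is

$$e_i(\tau):=D_{\rm H}^2\big(b_i(\cdot|\tau),\,b^\star(\cdot|\tau)\big).$$

**Assumption 1 (Realizability).** Some $b_{i^\star}$ equals $b^\star$ at all reachable histories.

A *selector* reads a history in order. After reading $a_t$ it may call the simulator. After reading $o_{t+1}$ it names an index $\hat\imath$, and we set $\hat b(\cdot|\tau_{t+1})=b_{\hat\imath}(\cdot|\tau_{t+1})$. It sees neither the policy nor the latent states behind the history.

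The index must be allowed to depend on the history. Two black-box candidates may differ only after one secret action sequence, and a choice made in advance would have to search for that sequence.

We give the selector an independent random seed for each pair $(\tau,a)$. Once all seeds are fixed, $\hat b$ is an ordinary belief-state approximation, which can be evaluated on demand.

## 3 Selection by One-Step Consistency

In this section the candidates' probabilities $b_i(s|\tau)$ are available. Section 4 removes this requirement.

### 3.1 Warm-up: One Call per Candidate

We start with a simple procedure that uses $nm$ calls per step. It keeps weights $w_j$, initially $1/m$, with total $W$. It also keeps $n$ distributions $q^1,\dots,q^n$ over the current latent state. Write $b_\lambda=\sum_j\lambda_jb_j$.

On reading action $a$ at history $\tau$, it runs rounds $k=1,\dots,n$. Round $k$ first records $\lambda^k=w/W$. Then, for each $j$ with $w_j>0$, it draws $s\sim b_j(\cdot|\tau)$ and $(o,s')\sim K(\cdot|s,a)$, and multiplies $w_j$ by

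$$\frac{q^k(s)}{b_j(s|\tau)}\cdot\frac{b_j(s'|\tau ao)}{b_{\lambda^k}(s'|\tau ao)},\qquad\text{with } 0/0=0.\tag{2}$$

When the actual next history $\tau'$ is revealed, each $q^k$ is replaced by $b_{\lambda^k}(\cdot|\tau')$.

In words, a candidate pays for its current disagreement with $q^k$. It is repaid when its next belief state predicts the simulated state better than the mixture does.

**Proposition 1.** *Under Assumption 1, for every policy and every $t$,*

$$\mathbb E\,{\rm KL}\Big(b^\star(\cdot|\tau_t)\,\Big\|\,\tfrac1n\textstyle\sum_kq^k\Big)\le\frac{\log m}{n}.$$

*Proof.* Condition on the start of round $k$, and let $W'$ be the total weight after it. The first factor of (2) changes the law of $s$ from $b_j$ to $q^k$, so

$$\mathbb E W'\le\sum_{s,o,s'}q^k(s)K(o,s'|s,a)\frac{\sum_jw_jb_j(s'|\tau ao)}{b_{\lambda^k}(s'|\tau ao)}\le W.$$

By Jensen's inequality, $\mathbb E\log W'\le\log W$. By (1), the expected increase of $\log w_{i^\star}$ is

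$$\mathbb E_{o\sim M(\cdot|\tau,a)}{\rm KL}\big(b^\star(\cdot|\tau ao)\,\|\,b_{\lambda^k}(\cdot|\tau ao)\big)-{\rm KL}\big(b^\star(\cdot|\tau)\,\|\,q^k\big).$$

The actual next observation also has law $M(\cdot|\tau,a)$, whatever the policy. Hence

$$V_t:=\log(W/w_{i^\star})+\sum_k{\rm KL}\big(b^\star(\cdot|\tau_t)\,\|\,q^k\big)$$

is a supermartingale with $V_{-1}=\log m$. Its first term is nonnegative, and KL is convex. ∎

So the error can grow only if the true candidate gains weight, and it can gain at most $\log m$ over the entire history.

### 3.2 Sharing Each Call among All Candidates

To save the factor $m$, all candidates must be scored on one draw $s\sim q^k$. This introduces unbounded importance weights $b_i/q^k$. Clipping them creates a bias, which would normally accumulate over time. We clip in such a way that the bias always favors the true candidate.

**Bets.** Let ${\rm clip}$ be the projection onto $[1/2,2]$. Inside it we use the conventions $0/y=0$ for $y\ge0$ and $x/0=\infty$ for $x>0$. Given distributions $b$ and $q$, a *bet of $b$ at price $q$* is a number $c\in[0,2]$ and a function $r$ such that

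$$r(s)={\rm clip}\Big(\frac{b(s)}{c\,q(s)}\Big),\qquad\mathbb E_qr\le1,\qquad c\,(1-\mathbb E_qr)=0.\tag{3}$$

This $r$ is the log-optimal payoff for a gambler who believes $b$, has unit budget at prices $q$, and is limited to payoffs in $[1/2,2]$.

**Lemma 2 (Market clearing).** *For every history $\tau$ and every $\lambda\in\mathbb R_{\ge0}^m$, there are a price $q$ and bets $(c_i,r_i)$ of the $b_i(\cdot|\tau)$ at $q$ such that*

$$\sum_i\lambda_i\,(r_i(s)-1)\le0\quad\text{for all }s.\tag{4}$$

Fix one such choice and call it ${\rm Market}(\tau,\lambda)$. It depends only on the candidates, so it costs no simulator calls.

> **Market Selection.** Input: $n$. Let $\eta=1/24$ and $w_i=1/m$. Keep $n$ markets $(q^k,(c_i^k,r_i^k)_{i})$ at the current history. At $t=-1$ they have $c_i^k=r_i^k=1$.
>
> *On reading action $a$ at history $\tau$,* for $k=1,\dots,n$:
>
> 1. Record $\lambda_i^k=w_ic_i^k$ for all $i$.
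> 2. Draw $s\sim q^k$ and $(o,s')\sim K(\cdot|s,a)$.
> 3. Let $r'_i$ be the payoffs in ${\rm Market}(\tau ao,\lambda^k)$, and update
> $$w_i\leftarrow w_i\big(1+\eta\,c_i^k\,(r_i'(s')-r_i^k(s))\big)\quad\text{for all }i.$$
>
> *On reading the actual next history $\tau'$,* replace market $k$ by ${\rm Market}(\tau',\lambda^k)$ for each $k$, and select
> $$\hat\imath\in\arg\min_i\sum_k\mathbb E_{b_i(\cdot|\tau')}\log r_i^k.$$

**Theoretical Guarantee.** The following is our main result. It is proved, together with Lemma 2, in Appendix A.

**Theorem 3.** *Market Selection makes $n$ simulator calls per step and satisfies the following for an absolute constant $C$.*

*(a) For every policy and every stopping time $T\in\{0,\dots,H\}$,*

$$\mathbb E\,e_{\hat\imath}(\tau_T)\le C\left(\frac{\log m}{n}+\min_i\,\mathbb E\sum_{t=0}^Te_i(\tau_t)\right).$$

*The policy and $T$ may depend on the selector's past outputs. Under Assumption 1 the second term is zero.*

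*(b) Let Assumption 1 hold, and fix $t$, $\delta$ and a reference policy $\pi_0$. With probability at least $1-\delta$ over the seeds, simultaneously for all policies $\pi$,*

$$\mathbb E_{\tau_t\sim\Gamma^\pi}\,e_{\hat\imath}(\tau_t)\le C\,\frac{\log(m/\delta)+{\rm KL}(\Gamma^\pi\|\Gamma^{\pi_0})}{n}.$$

The reference policy appears only in the analysis. Three special cases under Assumption 1 are worth noting.

- Take $\pi_0=\pi$. Then $n=O(\log(m/\delta)/\epsilon^2)$ gives TV error $\epsilon$. This is the number of simulator calls per step that Jiang (2025, Theorem 1) uses when $\pi$ is known.
- Take $\pi_0$ uniform. Then the KL term is at most $H\log|\mathcal A|$, and the bound covers even policies chosen after seeing all the seeds. The previous transfer bound has a multiplicative factor as large as $|\mathcal A|^H$.
- Let $T$ be the first time the TV error exceeds $\epsilon$, or $H$ if it never does. Then (a) shows that the error *ever* exceeds $\epsilon$ with probability at most $C\log m/(n\epsilon^2)$, however long the history is.

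Neither term in (a) can be improved. The next result, proved in Appendix C, applies to algorithms that see the whole history in advance, allocate their calls freely, and output any distribution $\hat b$.

**Theorem 4.** *Consider any algorithm that makes at most $N$ simulator calls in total.*

*(a) For $m=2^d$, there is a realizable instance with a single action on which*

$$\mathbb E\,D_{\rm TV}\big(\hat b,b^\star(\cdot|\tau_H)\big)\ge\tfrac18\min\Big\{\tfrac12,\sqrt{dH/(6N)}\Big\}.$$

*(b) For $H\ge2$ and $0<\gamma\le1/H$, there are an instance with $m=2$ and a policy such that $\min_i\mathbb E\sum_te_i(\tau_t)\le2H\gamma$, but $\mathbb E\,D_{\rm H}^2(\hat b,b^\star(\cdot|\tau_H))\ge H\gamma/16$.*

**Related Works.** The closest work is Jiang (2025), which extends Scheffé tournaments (Devroye and Lugosi, 2001) to conditional distributions. Like posterior diagnostics and stacking in simulation-based inference (Linhart et al., 2023; Yao et al., 2024), it needs joint samples of the data and the latent variable, which here means running the policy. Self-consistency under Bayes' rule has been used as a training loss by Schmitt et al. (2024). Van der Laan et al. (2026) obtain a Hellinger oracle inequality from one-step Bellman comparisons of bounded occupancy ratios, for a given target policy in an MDP. Zhang and Jiang (2024) develop coverage conditions for POMDPs that avoid products of importance weights; we need no coverage condition.

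Time-uniform guarantees for approximate filters typically rely on mixing to erase old errors (Boyen and Koller, 1998; Del Moral and Guionnet, 2001; Cantelobre et al., 2024). Here the dynamics need not forget anything.

Our averaging over rounds is the progressive mixture of Barron (1987). Markets of log-optimal gamblers go back to Kelly (1956) and Eisenberg and Gale (1959), and Beygelzimer et al. (2012) analyze them as learning algorithms. In those works, bets are settled on draws from the true distribution. No such draws exist in our setting, and the new ingredient is to settle on a one-step difference of payoffs, starting from a draw of the market's own price.

## 4 Selection with Sampling-Only Access

Now suppose that the candidates can only be sampled. As in Jiang (2025), we use a discriminator class $\mathcal F$ that acts on latent states and never on histories. We use it to estimate likelihood ratios from class probabilities (Cranmer et al., 2015).

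Let $\zeta=1/(10n(H+1))$ and $\nu_\tau=\frac1m\sum_jb_j(\cdot|\tau)$.

**Assumption 2 (Expressivity of $\mathcal F$).** $\mathcal F$ is a finite class of functions $\mathcal S\to[0,1]$. For every $\tau$ and $i$, some $f\in\mathcal F$ is within $\zeta/m$ in $L^2(\nu_\tau)$ of the class probability $b_i(\cdot|\tau)/\sum_jb_j(\cdot|\tau)$.

This assumption concerns only the candidates. It does not ask $\mathcal F$ to be closed under the dynamics.

**Theorem 5.** *Under Assumption 2, a selector with sampling-only access satisfies Theorem 3(a), with a larger absolute constant. Per step, it makes $n$ simulator calls and $2mn$ least-squares fits over $\mathcal F$. Its draws from the candidates and its remaining computation are polynomial in $m,n,H$ and $\log|\mathcal F|$.*

The proof, in Appendix B, clears each market approximately by repeatedly adjusting the price.

Jiang (2025, Assumption 2) asks for less. There, $\mathcal F$ consists of binary classifiers and must achieve a fraction $\alpha\in(0,1]$ of the Bayes-optimal advantage in separating each candidate from the truth. That suffices when the policy is known. When it is unknown, even $\alpha=1$ does not.

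**Theorem 6.** *For every $H$ there is a family of realizable instances with $m=2$ and a known class of two binary classifiers, one of which is Bayes-optimal at each history, with the following property. For any algorithm that is given $\tau_H$ and makes at most $2^{H-1}$ calls to the simulator and the candidates, some instance and some policy give*

$$\mathbb E\,D_{\rm TV}\big(\hat b,b^\star(\cdot|\tau_H)\big)\ge1/20.$$

The algorithm may process observations in any way, so this lower bound also covers observation-based selection. In the construction (Appendix C), the wrong candidate roughly doubles its error at each step, always within a region on which the classifier is constant.

## 5 Roll-Out and Policy Optimization Guarantees

Assumption 1 holds throughout this section.

### 5.1 Single-Reset Roll-Out

A Single-Reset roll-out draws $s_t\sim\hat b(\cdot|\tau_t)$, takes $a_t$, and then simulates forward under $\pi$. Let $\hat Q^\pi(\tau_t,a_t)$ be its expected return, and let $Q^\pi$ be the true value.

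**Corollary 7.** *With the selector of Theorem 3 or Theorem 5, for every roll-in policy and every $t$,*

$$\mathbb E\,\sup_{\pi}\big|\hat Q^\pi(\tau_t,a_t)-Q^\pi(\tau_t,a_t)\big|\le V_{\max}\sqrt{C\log m/n}.$$

*Proof.* As observed by Jiang (2025, Proposition 4), the two values integrate the same $[0,V_{\max}]$-valued function of $s_t$ against $\hat b$ and $b^\star$. Apply $D_{\rm TV}\le D_{\rm H}$ and Jensen's inequality. ∎

### 5.2 Repeated-Reset Roll-Out

A Repeated-Reset roll-out redraws the latent state from $\hat b$ before every step. With the seeds fixed, this defines a history-based MDP $\hat M$. Let $\hat J(\pi)$ and $J(\pi)$ be the expected returns in $\hat M$ and in $\Gamma$.

**Corollary 8 (One run of policy optimization).** *Run Market Selection with $n\ge CH^2(\log(mH/\delta)+H\log|\mathcal A|)/\epsilon^2$. With probability at least $1-\delta$,*

$$\sup_\pi|\hat J(\pi)-J(\pi)|\le\epsilon V_{\max}.$$

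*Hence every $\epsilon'$-optimal policy of $\hat M$ is $(\epsilon'+2\epsilon V_{\max})$-optimal in $\Gamma$.*

*Proof.* Couple the two processes until their observations first differ. By data processing, they ever differ with probability at most $\sum_{t<H}\mathbb E_{\Gamma^\pi}D_{\rm TV}(\hat b(\cdot|\tau_t),b^\star(\cdot|\tau_t))$. Apply Theorem 3(b) with uniform $\pi_0$ and a union bound over $t$. ∎

A planner can thus be run once on $\hat M$, with arbitrary adaptive resets, at the cost of $n$ extra calls for each new pair $(\tau,a)$ it expands. This answers the question at the end of Jiang (2025) of whether $m$ separate runs can be avoided.

The horizon factor in Repeated-Reset can also be removed if we can compare the candidates' observation likelihoods. Let $M_j(o|\tau,a)=\sum_{s,s'}b_j(s|\tau)K(o,s'|s,a)$.

**Proposition 9.** *Suppose the $M_j(o|\tau,a)$ can be evaluated up to a factor common to all $j$. With $nm$ calls per step, one obtains a Repeated-Reset model $\bar M$, which resets to mixtures of the candidates, such that $\mathbb E\,{\rm KL}(\Gamma^\pi\|\bar M^\pi)\le\log m/n$ for every policy $\pi$. The divergence is between the laws of entire trajectories.*

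*Proof.* At $(\tau,a)$, let $B_j(o,s')=M_j(o|\tau,a)\,b_j(s'|\tau ao)$, and define the mixtures $B_\lambda$ and $M_\lambda$ as before. In the warm-up, replace the second factor of (2) by $B_j(o,s')/B_{\lambda^k}(o,s')$. Let the next $q^k$ be $B_{\lambda^k}$ conditioned on the actual observation.

The proof of Proposition 1 is unchanged, except that, by the chain rule, the expected increase of $\log w_{i^\star}$ gains the term ${\rm KL}(M\|M_{\lambda^k})$. Since $V_H\ge0$, these terms have expected sum at most $\log m$ over all steps and rounds. Take $\bar M=\frac1n\sum_kM_{\lambda^k}$ and apply convexity and the chain rule. ∎

## 6 Further Discussions

**Cost per History.** Our simulator calls are paid along each history. If the policy is known and many histories will be drawn from it, selecting once under that policy remains cheaper. It would be useful to know how far our cost can be amortized over many traces of one unknown policy.

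**Misspecified Simulators.** We allow every candidate to be wrong, but we assume that the history follows $\Gamma$ under a policy that sees only observables. A real system that differs from $\Gamma$ may produce histories that are very unlikely in the simulator, and our bounds do not control the error on those.

**Computation.** Theorem 3(b) and Corollary 8 use exact markets, which come from a fixed-point theorem. We have given a polynomial-time implementation only for Theorem 3(a) and its consequences.

## References

- A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.
- A. Beygelzimer, J. Langford, and D. Pennock. Learning performance of prediction markets with Kelly bettors. arXiv:1201.6655, 2012.
- X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.
- T. Cantelobre, C. Ciliberto, B. Guedj, and A. Rudi. Closed-form filtering for non-linear systems. arXiv:2402.09796, 2024.
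- K. Cranmer, J. Pavez, and G. Louppe. Approximating likelihood ratios with calibrated discriminative classifiers. arXiv:1506.02169, 2015.
- P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 2001.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Ann. Math. Statist.*, 1959.
- N. Jiang. Selecting belief-state approximations in simulators with latent states. arXiv:2511.20870, 2025.
- J. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.
- J. Linhart, A. Gramfort, and P. Rodrigues. L-C2ST: Local diagnostics for posterior approximations in simulation-based inference. arXiv:2306.03580, 2023.
- M. Schmitt et al. Leveraging self-consistency for data-efficient amortized Bayesian inference. *ICML*, 2024.
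- D. Silver and J. Veness. Monte-Carlo planning in large POMDPs. *NeurIPS*, 2010.
- L. van der Laan, V. Syrgkanis, and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.
- Y. Yao, B. Régaldo-Saint Blancard, and J. Domke. Simulation-based stacking. *AISTATS*, 2024.
- Y. Zhang and N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. *NeurIPS*, 2024.

## Appendix A. Proofs of Lemma 2 and Theorem 3

The first lemma says that the clipping bias has the favorable sign.

**Lemma 10.** *Let $b,q\ge0$ and $c\in[0,2]$ be numbers, let $r={\rm clip}(b/(cq))$, and let $r'\in[1/2,2]$. Put $x=\log(r'/r)$ and $X=1+\eta c(r'-r)$. Then $X\in[7/8,9/8]$ and*

$$\eta\,cq\,(r'-r)\ \ge\ q\,(1-1/X)\ \ge\ \eta\,b\,(x+x^2/12).$$

*Proof.* The range of $X$ is immediate, and the first inequality is $X-1\ge1-1/X$.

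Let $\beta=cqr$, $y=\eta cr\le1/6$, and $z=e^x\in[1/4,4]$. The fraction below is nonincreasing in $y$, so

$$q(1-1/X)=\eta\beta\,\frac{z-1}{1+y(z-1)}\ge\eta\beta\,g(x),\qquad g(x):=\frac{6(e^x-1)}{e^x+5}.$$

We have $g(0)=0$, $g'(0)=1$ and $g''(x)=36z(5-z)/(z+5)^3$. The function $216z(5-z)-(z+5)^3$ is concave on $[1/4,4]$ and positive at both endpoints. Hence $g''\ge1/6$ on this range, and $g(x)\ge x+x^2/12$.

It remains to show that $(\beta-b)(x+x^2/12)\ge0$. The second factor has the sign of $x$. If $\beta<b$, the upper clip is active, so $r=2$ and $x\le0$. If $\beta>b$, the lower clip is active, so $r=1/2$ and $x\ge0$. ∎

We also need a change of measure. For $u,v\ge0$, $|x|\le2$ and $\kappa>0$,

$$|(v-u)x|\le\kappa ux^2+(1/\kappa+2)(\sqrt u-\sqrt v)^2.\tag{5}$$

To see this, write $v-u=2\sqrt u\,d+d^2$ with $d=\sqrt v-\sqrt u$, and apply AM–GM to the first term.

**Lemma 11.** *Let $(c,r)$ be a bet of $b$ at $q$, and let $G=\mathbb E_b\log r$.*

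*(i) If $r':\mathcal S\to[1/2,2]$ has $\mathbb E_qr'\le1$, then $\mathbb E_b\log r'+\frac1{12}\mathbb E_b\log^2(r'/r)\le G$.*

*(ii) $D_{\rm H}^2(b,q)\le10G$.*

*(iii) For every distribution $p$, $G\le2\,\mathbb E_p\log r+52\,D_{\rm H}^2(b,p)$.*

*Proof.* (i) Summing Lemma 10 over states gives

$$\mathbb E_b[x+x^2/12]\le c(\mathbb E_qr'-\mathbb E_qr)\le c(1-\mathbb E_qr)=0.$$

(ii) Let $u=(b-q)/(b+q)$, with $u=0$ where both vanish, and let $\Delta=\sum_s(b+q)u^2$. Then $D_{\rm H}^2(b,q)\le\Delta\le2$, $\mathbb E_bu=-\mathbb E_qu=\Delta/2$, and $\mathbb E_bu^2\le\Delta$. The function $r'=1+(u+\Delta/2)/5$ is admissible in (i). Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we get

$$G\ge\frac\Delta5-\frac{\Delta+3\Delta^2/4}{25}\ge\frac\Delta{10}.$$

(iii) Taking $r'\equiv1$ in (i) gives $\mathbb E_b\log^2r\le12G$. By (5) with $\kappa=1/24$, we have $G-\mathbb E_p\log r\le G/2+26D_{\rm H}^2(b,p)$. ∎

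**Proof of Lemma 2.** Fix $b$. For each $s$, the map $y\mapsto{\rm clip}(b(s)/y)$ is continuous on $[0,\infty)$. So $\mathbb E_qr$ is continuous in $c$. At $c=2$ it is at most $\sum_s(q(s)+b(s))/2=1$. Thus a bet exists: either $c=0$ works, or some $c\in(0,2]$ gives $\mathbb E_qr=1$.

The payoff $r$ is unique. Applying Lemma 11(i) to two bets in both orders shows that they agree on the support of $b$, and both equal $1/2$ elsewhere. The set of $(q,c,r)$ satisfying (3) is compact, so $r$ is a continuous function of $q$.

Therefore $z(q)=\sum_i\lambda_i(r_i-1)$ is a continuous vector field on the simplex, and $\langle q,z(q)\rangle\le0$. By Brouwer's theorem, some $q$ equals the Euclidean projection of $q+z(q)$ onto the simplex. Then $\langle q'-q,z(q)\rangle\le0$ for every distribution $q'$. Taking $q'$ to be a point mass gives (4). ∎

Now fix a comparator $i$. For round $k$ at $(\tau,a)$, let $r'_{i,o}$ be its payoff in ${\rm Market}(\tau ao,\lambda^k)$, and define

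$$U^k=\mathbb E_{b^\star(\cdot|\tau)}\log r_i^k,\qquad U_+^k=\mathbb E_{o\sim M(\cdot|\tau,a)}\,\mathbb E_{b^\star(\cdot|\tau ao)}\log r'_{i,o}.$$

Both are determined at the start of the round. Let $W=\sum_jw_j$, and let $w',W'$ be the values after the round.

**Lemma 12 (One round).** *Conditionally on the start of the round,*

$$\mathbb EW'\le W,\qquad\mathbb E[w_i/w_i']\le1-\eta\big(U_+^k-U^k-14e_i(\tau)\big).$$

*Proof.* We have

$$W'-W=\eta\sum_j\lambda_j^k(r_j'(s')-1)-\eta\sum_jw_jc_j^k(r_j^k(s)-1).$$

The first sum is nonpositive by (4). The second has mean zero by (3), since $s\sim q^k$.

For the second claim, let $X=w_i'/w_i$ and $x=\log r'_{i,o}(s')-\log r_i^k(s)$, both viewed as functions of $(s,o,s')$. Lemma 10 and (5) with $\kappa=1/12$ give, for every $(s,o,s')$,

$$q^k(s)(1-1/X)\ge\eta\Big[b^\star(s|\tau)\,x-14\big(\sqrt{b_i(s|\tau)}-\sqrt{b^\star(s|\tau)}\big)^2\Big].$$

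This includes states with $q^k(s)=0$. Multiply by $K(o,s'|s,a)$ and sum. The left side becomes $1-\mathbb E[1/X]$. By (1), the right side becomes $\eta(U_+^k-U^k-14e_i(\tau))$. ∎

**Proof of Theorem 3.** Let $U(\tau)$ and $U_+(\tau,a)$ be the averages of $U^k$ and $U_+^k$ over $k$.

*Step 1: the error is controlled by $U$.* At a history $\tau$, let $G_j=\frac1n\sum_k\mathbb E_{b_j}\log r_j^k$. Apply the triangle inequality through each $q^k$, average over $k$, and use Lemma 11(ii), the selection rule, and Lemma 11(iii):

$$D_{\rm H}^2(b_{\hat\imath},b_i)\le20(G_{\hat\imath}+G_i)\le40G_i\le80\,U(\tau)+2080\,e_i(\tau).$$

Another triangle inequality gives

$$e_{\hat\imath}(\tau)\le160\,U(\tau)+4162\,e_i(\tau).\tag{6}$$

*Step 2: the total drift of $U$ is small.* Define

$$A_t=\sum_{u=-1}^{t-1}\big(U_+(\tau_u,a_u)-U(\tau_u)-14e_i(\tau_u)\big).$$

Let $W_t$ and $w_{i,t}$ be the weights on reaching $\tau_t$. By Lemma 12 and $1-y\le e^{-y}$, both $W_t$ and $Z_t:=e^{\eta nA_t}/w_{i,t}$ are nonnegative supermartingales. Their initial values are $1$ and $m$. Since $w_{i,t}\le W_t$, optional stopping and Cauchy–Schwarz give

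$$\mathbb E\,e^{\eta nA_T/2}\le\mathbb E\sqrt{Z_TW_T}\le\sqrt m.\tag{7}$$

*Step 3: part (a).* Neither the policy nor the selector sees the latent states behind the history. So, given everything before it, $o_{u+1}$ has law $M(\cdot|\tau_u,a_u)$, and $U(\tau_{u+1})$ has conditional mean $U_+(\tau_u,a_u)$. Also $U(\tau_{-1})=e_i(\tau_{-1})=0$. By optional stopping, (7) and Jensen's inequality,

$$\mathbb E\,U(\tau_T)=\mathbb EA_T+14\,\mathbb E\sum_{u=0}^{T-1}e_i(\tau_u)\le\frac{\log m}{\eta n}+14\,\mathbb E\sum_{u=0}^{T-1}e_i(\tau_u).$$

Combine this with (6) and minimize over $i$.

*Step 4: part (b).* Take $i=i^\star$. With the seeds fixed, $U$ and $A_t$ are functions of the history, and the same telescoping gives $\mathbb E_{\Gamma^\pi}U(\tau_t)=\mathbb E_{\Gamma^\pi}A_t$ for every $\pi$. By (7) under $\pi_0$ and Markov's inequality, with probability at least $1-\delta$ over the seeds we have $\mathbb E_{\Gamma^{\pi_0}}e^{\eta nA_t/2}\le\sqrt m/\delta$. On this event, the Donsker–Varadhan inequality gives, for all $\pi$,

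$$\frac{\eta n}2\,\mathbb E_{\Gamma^\pi}A_t\le{\rm KL}(\Gamma^\pi\|\Gamma^{\pi_0})+\log(\sqrt m/\delta).$$

Combine this with (6). ∎

## Appendix B. Proof of Theorem 5

Throughout, $O(\cdot)$ hides absolute constants.

**Lemma 13 (Approximate markets).** *Under Assumption 2, there is a randomized procedure that, given $(\tau,\lambda)$, returns a sampler for a price $q$, numbers $c_i\in[0,2]$, and functions $r_i:\mathcal S\to[1/2,2]$. Except with probability $\zeta$, for all $i$:*

*(M1) On the support of $q$, $r_i={\rm clip}(\tilde b_i/(c_iq))$, where $\tilde b_i$ is a nonnegative measure on that support and $\|\tilde b_i-b_i(\cdot|\tau)\|_1=O(\zeta)$.*

*(M2) $c_i(1-\mathbb E_qr_i)\le O(\zeta)$.*

*Moreover, for every $s$, in expectation over the procedure:*

*(M3) $\mathbb E\sum_i\lambda_i(r_i(s)-1)\le O(\zeta)\sum_i\lambda_i$.*

*The procedure uses $m$ least-squares fits, no simulator calls, and ${\rm poly}(m,1/\zeta,\log|\mathcal F|)$ other operations.*

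*Proof.* Normalize $\sum_i\lambda_i=1$; if $\lambda=0$, use uniform weights. Write $\nu=\nu_\tau$.

*Regression.* Draw $O((m/\zeta)^4\log(m|\mathcal F|/\zeta))$ pairs $(j,s)$, with $j$ uniform and $s\sim b_j(\cdot|\tau)$. Let $f_i\in\mathcal F$ be the least-squares fit to $\mathbb I[j=i]$. The regression function is $b_i/(m\nu)$. By Hoeffding's inequality and a union bound, except with probability $\zeta/3$, every $f_i$ is within $2\zeta/m$ of it in $L^2(\nu)$. Then $g_i:=mf_i\in[0,m]$ satisfies $\|g_i\nu-b_i\|_1\le2\zeta$.

*Price adjustment.* Let $B=4m/\zeta$, $L=\lceil\zeta^{-2}\log B\rceil$ and $\theta_0\equiv1$. For $l=0,\dots,L-1$:

1. Let $q_l\propto\theta_l\nu$. Draw $O(L^2\log(mL/\zeta))$ samples from $q_l$, and let $\hat{\mathbb E}_l$ be their empirical mean.
2. Let $r_{l,i}={\rm clip}(g_i/(c_{l,i}\theta_l))$, where $c_{l,i}\in[\zeta,2]$ solves $\hat{\mathbb E}_lr_{l,i}=1$. If that mean is below $1$ on the whole interval, take $c_{l,i}=\zeta$. If it is above $1$ on the whole interval, take $c_{l,i}=2$.
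3. Let $z_l=\sum_i\lambda_i(r_{l,i}-1)$ and $\theta_{l+1}=\theta_l\big(1+\zeta(z_l-\hat{\mathbb E}_lz_l)\big)$.

Return a uniformly random iterate. The equation in step 2 is piecewise linear in $1/c_{l,i}$, and $\theta_l$ can be evaluated at any state by replaying the recursion.

*Boundedness.* We have $z_l\in[-1/2,1]$. If $\theta_l(s)\ge2m/\zeta$, then every $r_{l,i}(s)=1/2$, so $z_l(s)=-1/2$ and $\theta_{l+1}(s)\le\theta_l(s)$. One step multiplies $\theta_l$ by a factor in $[1/2,2]$, so $0<\theta_l\le B$ everywhere.

*Accuracy.* For each $c$, the payoff is a bounded monotone function of the scalar $g_i/\theta_l$. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $\zeta/3$, we have $|\hat{\mathbb E}_lr_{l,i}-\mathbb E_{q_l}r_{l,i}|\le1/L$ for all $l,i$. Each step then multiplies $\mathbb E_\nu\theta_l$ by a factor within $\zeta/L$ of $1$. Hence $|\mathbb E_\nu\theta_l-1|\le2\zeta$.

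In particular, $q_l$ can be sampled by rejection from $\nu$, with acceptance probability at least $1/(2B)$. We cut off each rejection loop after polynomially many trials and then return an arbitrary state. This alters a draw with exponentially small probability, which we absorb into the failure probability and the $O(\zeta)$ terms.

*The three properties.* (M1) holds with $\tilde b_i=g_i\nu/\mathbb E_\nu\theta_l$. (M2) holds because either $c_{l,i}=\zeta$ or $\hat{\mathbb E}_lr_{l,i}\ge1$.

For (M3), either $\hat{\mathbb E}_lr_{l,i}\le1$, or else $c_{l,i}=2$ and $\mathbb E_{q_l}r_{l,i}\le(1+\|\tilde b_i\|_1)/2$. In both cases $\hat{\mathbb E}_lr_{l,i}\le1+O(\zeta)$, so $\hat{\mathbb E}_lz_l\le O(\zeta)$. For every $s$,

$$\log B\ge\log\theta_L(s)\ge\zeta\sum_l\big(z_l(s)-\hat{\mathbb E}_lz_l\big)-\tfrac94\zeta^2L.$$

Hence $\frac1L\sum_lz_l(s)\le O(\zeta)$. The failure event adds at most $\zeta$ to the expectation. ∎

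**Proof of Theorem 5.** Run Market Selection with a fresh run of Lemma 13 for each market. There are $2n$ markets per step. In the selection rule, estimate each $\mathbb E_{b_i}\log r_i^k$ by sampling, so that all estimates over the whole history are accurate to $1/n$ except with probability $1/n$.

Let $U_+^k$ also average over the randomness of the next market. Then $U(\tau_{t+1})$ still has conditional mean $U_+(\tau_t,a_t)$.

Call a market *good* if (M1) and (M2) hold. For a good market, Lemma 10 applies with $\tilde b_i$ in place of $b$; off the support of $q$ all its terms vanish. Since $x$ is bounded, replacing $\tilde b_i$ by $b_i$ after summing over states costs $O(\zeta)$. So Lemma 11 holds up to additive $O(\zeta)$ terms.

Now repeat the proof of Lemma 12, using (M2), (M3), $\sum_j\lambda_j^k\le2W$ and $\log y\le y-1$. A round that starts from a good market satisfies

$$\mathbb E\log\frac{W'}{w_i'}\le\log\frac W{w_i}-\eta\big(U_+^k-U^k-14e_i(\tau)\big)+O(\zeta).$$

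From any other market, the same holds with $O(1)$ in place of $O(\zeta)$, because all increments are bounded.

There are $n(H+1)$ rounds, and the expected number of stored markets that are not good is at most $n(H+1)\zeta\le1$. Summing up to time $T$ and using $W\ge w_i$ gives $\eta n\,\mathbb EA_T\le\log m+O(1)$. For the same reasons, (6) holds at time $T$ up to an additive term with expectation $O(1/n)$. Step 3 of the proof of Theorem 3 now applies, and $m\ge2$ absorbs the extra terms. ∎

## Appendix C. Proofs of Theorems 4 and 6

**Proof of Theorem 4(a).** Let $\epsilon=\min\{1/2,\sqrt{dH/(6N)}\}$. Each layer has states $(j,x)\in[d]\times\{\pm1\}$ and a single observation. For $\sigma\in\{\pm1\}^d$, let $p_\sigma(j,x)=(1+\epsilon\sigma_jx)/(2d)$.

In simulator $\sigma$, the initial state is uniform. Each step redraws the state from $p_\sigma$ with probability $1/H$ and otherwise keeps it. The candidates are the belief states of these $m$ simulators. At time $H$, the belief state is $(1+\epsilon'\sigma_jx)/(2d)$, where $\epsilon'=\epsilon(1-(1-1/H)^H)\ge\epsilon/2$.

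Suppose $\sigma$ and $\sigma'$ differ only in coordinate $j$. By convexity, the KL divergence between their answers to any call is at most

$$\frac{{\rm KL}(p_\sigma\|p_{\sigma'})}H=\frac\epsilon{dH}\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3\epsilon^2}{dH}.$$

By the chain rule and Pinsker's inequality, the two transcripts are within TV distance $1/2$. For any output, the contributions of the states $(j,\pm1)$ to the two TV errors sum to at least $\epsilon'/d$. Their average expected contribution is therefore at least $\epsilon'/(4d)$. Average over $\sigma$ and sum over $j$. ∎

**A lock.** The remaining constructions prevent the algorithm from imitating the policy. At each step the simulator draws a fresh uniform *tag* $u\in[L]$, which is part of both the state and the observation. Actions lie in $[L]$, and each pair $(t,u)$ has an independent uniform secret *key*. Any action other than the key leads to an absorbing, observable dead state, on which all candidates agree. The policy always plays the key.

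Call $(t,u)$ *on-trace* if $u$ is the tag at time $t$ in the given history, and *off-trace* otherwise. The history reveals only the on-trace keys. We bound the error on average over the secrets and over two equally likely worlds $\omega\in\{1,2\}$, which implies the bound for some fixed instance.

**Proof of Theorem 4(b).** A live state has a type in $\{0,1,2,{\rm hidden}\}$, initially $0$. Only the tag is observed. Under the correct key, type $0$ becomes hidden with probability $\gamma$, a hidden state becomes type $\omega$, and types $1$ and $2$ persist. Hidden states also carry a *password*, which is a second independent uniform secret in $[L]$ for each $(t,u)$. A hidden state with a wrong password leads to the dead state.

Candidate $\omega$ is the belief state of world $\omega$, with the mass of the hidden type moved to type $0$. The candidates do not depend on the secrets. In world $\omega$, we have $e_\omega(\tau_0)=0$ and $e_\omega(\tau_t)\le2\gamma$.

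Couple the two worlds with the same secrets, history and random choices. They answer differently only at a hidden state with both the correct key and the correct password. For this, one of three things must happen first: a call returns an on-trace tag, the algorithm guesses an off-trace key, or it guesses an on-trace password. These have total probability at most $2N/L$. With $L=4N$, the two outputs coincide with probability at least $1/2$.

The two true belief states at time $H$ have squared Hellinger distance $2(1-(1-\gamma)^{H-1})\ge H\gamma/2$. When the outputs coincide, the two errors sum to at least $H\gamma/4$. The average error is thus at least $H\gamma/16$. ∎

**Proof of Theorem 6.** Define $p_t$ by $p_t/(1-p_t)=2^{t-H-2}$, so that $p_H=1/5$ and $\sum_{t<H}p_t\le1/4$.

*Dynamics.* A live state has a type $x\in\{0,1,2\}$ and a side $y\in\{1,2\}$. The observation consists of the side and the tag. In world $\omega$, the initial side is $1$, and the initial type is $\omega$ with probability $p_0$ and $0$ otherwise. Under the correct key:

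- A state of type $x\in\{1,2\}$ keeps its type and moves to side $x$.
- A state of type $0$ moves to a uniform side $y$. If $y=\omega$, it keeps type $0$. If $y\ne\omega$, it becomes type $\omega$ with probability $p_{t+1}$ and keeps type $0$ otherwise.

At every live reachable history, the posterior type is $\omega$ with probability $p_t$ and $0$ otherwise. This follows by induction: observing side $\omega$ doubles the odds, and the other side gives $p_{t+1}$ by construction. Let candidate $\omega$ be this belief state, as a function of the last observation.

*Encoding.* A state is presented as $(t,y,u,v,j)$, where $v=\mathbb I[x=y]$ and $j\in[L]$ is a freshly drawn label, with $L$ even. Each $(t,y,u)$ has an independent secret set $J$, a uniformly random half of $[L]$. If $v=1$, the label is uniform. If $v=0$, it is uniform in $J$ for type $0$, and uniform outside $J$ for type $3-y$. So the encoding determines the type.

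The two candidates are at TV distance $p_t$. The event $\{v=1\}$ has probability $p_t$ under $b_y$ and probability $0$ under $b_{3-y}$. Hence $\{v,1-v\}$ contains a Bayes-optimal classifier at every history.

*Indistinguishability.* Let $N=2^{H-1}$, and reveal the sets $J$ of all on-trace tags to the algorithm. In each world, modify the experiment in two steps.

First, answer every simulator call from an off-trace tag with the dead state. The view is then independent of the off-trace keys, so this changes its law by at most $N/L$ in TV.

Second, replace all labels at off-trace tags by independent uniform labels. After the first step, the off-trace sets $J$ affect the view only through these labels. Given all earlier labels and their types, a new label repeats an earlier one with probability at most $2N/L$. Otherwise it is uniform among the unseen labels, by symmetry. So this step changes the law by $O(N^2/L)$.

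Now couple the two modified worlds. The sides in the given history are independent, with $\mathbb P(y_{t+1}=\omega)=(1+p_t)/2$. So the histories can be made equal except with probability $\sum_{t<H}p_t\le1/4$. Calls to the candidates have the same law in both worlds. From any live state under the correct key, the law of the next $(y,v)$ is also the same in both worlds: it is $(x,1)$ for type $x\neq0$, and a uniform side with $v=0$ for type $0$.

The answers can therefore differ only if a simulator call returns an on-trace tag, or if a draw of the initial state has nonzero type. These events have probability at most $N/L$ and $Np_0\le1/8$.

Taking $L$ to be a large enough constant times $N^2$, the two original views are within TV distance $1/2$. The view determines both candidates at $\tau_H$, and they are at TV distance $1/5$. The average error is at least $\frac12\cdot\frac12\cdot\frac15=\frac1{20}$. ∎
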